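# UNDECIDABLE CASES OF THE REFLEXION METHOD FOR LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## I. The Problem and the Main Results

**1. The reflexion process.** Let

$$H_i:\ \langle a_i,x\rangle\le b_i\qquad(i=1,\dots,m)\tag{1.1}$$

be distinct half-spaces of $E_n$ with a non-empty intersection $A$. Let $r$ be the dimension of $A$, and $L_r$ the flat which it spans. For $p\notin A$, take a half-space farthest from $p$, and let $F(p)$ be the mirror image of $p$ in its boundary. If several half-spaces are farthest there is a *tie*, which some rule must settle. The *reflexion process* forms $p_{\nu+1}=F(p_\nu)$, in exact arithmetic, and terminates on reaching $A$. No step increases the distance to any point of $A$.

Motzkin and Schoenberg **(15)** proved that the process always terminates if $r=n$. If $r<n$, it either terminates or eventually stays on a sphere with axis $L_r$, meaning that its distance from each point of $L_r$ becomes constant. From then on it uses only hyperplanes containing $A$, and they proposed to use these to lower the dimension of the problem.

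Let $\nu_0$ be the number of steps up to and including the last reflexion in a hyperplane not containing $A$, with $\nu_0=0$ if there is none. Thus $\nu_0$ is the time at which the process terminates or settles on its sphere, and the results just quoted say that it is always finite.

For the supporting half-spaces of a compact convex set, Theorem 3 of **(15)** says much more. The process terminates exactly when $p_0\in L_r$, and otherwise it ends in a cycle of period two. It is natural to ask whether finite systems also admit a criterion for termination, or at least an estimate of $\nu_0$. We shall show that in general they admit neither.

**2. The main theorems.** Each theorem concerns one fixed system with integer coefficients. Only the starting point varies, and the rule for ties is arbitrary.

THEOREM 1. *There are a homogeneous system in $E_8$, for which $A$ is a half-line, and a computable sequence of integer points $p(1),p(2),\dots$ with the following properties. The process started at $p(N)$ never meets a tie, and no algorithm decides, given $N$, whether it terminates.*

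When $r<n$, termination requires that a product of reflexions carry $p_0$ into $L_r$. It therefore occurs only on a set of measure zero. The next theorem shows that the difficulty with $\nu_0$ is not confined to such a set.

THEOREM 2. *There is a homogeneous system in $E_7$, for which $A$ is a half-line, with the following properties.*

(i) *There is a computable sequence of balls, on each of which $\nu_0$ is either identically zero or everywhere positive, and no algorithm decides which.*

(ii) *If $p_0$ is uniformly distributed in the unit ball, then for every computable function $f$ on the positive integers*

$$\Pr\{\nu_0>f(k)\}>1/k\qquad\text{for all sufficiently large }k.$$

For $r=n$ the process terminates, but the point which it delivers can be hard to predict.

THEOREM 3. *There is a system in $E_{10}$, with $r=10$, for which the following problem is PSPACE-hard: given an integer starting point in binary notation, decide whether the last coordinate of the terminal point is positive.*

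**3. Remarks.** (a) Agmon **(2)** and Goffin **(9)** estimated the rate of convergence of the relaxation method, of which reflexion is the extreme case. The strongest earlier lower bounds known to us are those of Goffin **(10)** and Telgen **(18)**, in which the number of steps is exponential in the length of the data. By Theorem 1, the length of a terminating reflexion process has no computable bound at all. By Theorem 2, even $\log\log(\nu_0+3)$ may have infinite expectation.

(b) Some restriction on the dimension is necessary. For rational systems with $n-r\le2$, we show that termination is decidable in the absence of ties and that the tail of $\nu_0$ has a computable bound (Theorem 5). Theorems 1 and 2 have $n-r=7$ and $n-r=6$. We do not determine the least possible values, nor do we estimate the number of inequalities used.

(c) Hardness results for the simplex method are due to Disser and Skutella **(7)**, to Adler, Papadimitriou and Rubinstein **(1)**, and to Fearnley and Savani **(8)**. They suggested Theorem 3. In them the dimension must grow with the input, whereas here the polyhedron is fixed.

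(d) Moore **(14)** and Koiran, Cosnard and Garzon **(11)** simulate Turing machines by piecewise affine maps. Miranda and Ramos **(13)** do so by billiards, laying out the graph of a machine geometrically, as we also shall. These constructions shift digits by stretching and contracting. The map $F$ can do neither: it is a piecewise isometry, a class of maps with zero entropy **(6)**. Moreover its pieces cannot be chosen independently of its mirrors. Reflexions whose order is free, rather than dictated by the greatest distance, are studied in **(3)** and **(5)**.

In II we show that the reflexion process can execute any program made of rational orthogonal transformations and sign tests. In III we write three such programs and obtain Theorems 1–3. The case $n-r\le2$ is treated in IV.

## II. The Execution of Programs by Reflexions

**4. Programs.** A *program* in $E_d$ is a finite list of instructions $q$ acting on a vector $v\in E_d$. There are three kinds.

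- A *move* replaces $v$ by $gv$, where $g$ is a rational orthogonal matrix, and passes to an instruction $q'$.
- A *test* passes to $q^+$ if $\langle\ell,v\rangle>0$ and to $q^-$ if $\langle\ell,v\rangle<0$, where $\ell\neq0$ is rational. If $\langle\ell,v\rangle=0$, either outcome is allowed.
- A *halt* ends the program.

A program preserves $|v|$. Its course is unchanged if $v$ is multiplied by a positive number, and the same is true of the reflexion process of a homogeneous system.

THEOREM 4. *For every program in $E_d$, $d\ge2$, there are a homogeneous system with integer coefficients in $E_{d+1}$ whose only solution is $0$, rational orthogonal matrices $\Phi_q$, and a number $\varepsilon>0$, with the following property. If $|v|\le\varepsilon$ and $q$ is not a halt, the reflexion process leads in a bounded, positive number of steps from $\Phi_q(1,v)$ to $\Phi_{q'}(1,v')$, where $(q',v')$ is a result of executing $q$ on $v$. A tie occurs during these steps only if $q$ is a test and $\langle\ell,v\rangle=0$.*

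We first realize the instructions as products of reflexions along spherical polygons. We then subdivide the polygons so that the rule of the greatest distance is forced to follow them.

**5. On chains of reflexions.** For distinct unit vectors $a,b$, let $R(a,b)$ be the reflexion in $(a-b)^\perp$. It exchanges $a$ and $b$, and is rational if they are. A *chain* is a sequence $a_0,\dots,a_k$ of rational unit vectors of $E_{d+1}$ in which any two consecutive ones are linearly independent. The pairs $(a_{i-1},a_i)$ are its *links*, and its *product* is

$$R(a_{k-1},a_k)\cdots R(a_0,a_1).$$

A set is in *general position* if any three or fewer of its elements are linearly independent. We use freely the fact that rational points are dense on the unit sphere, and on each of its rational plane sections that contains a rational point.

LEMMA 1. *Let $W$ be a finite set of rational unit vectors in general position, let $a\ne b$ belong to $W$, and let $G$ be a rational orthogonal matrix with $Ga=b$. There is a chain from $a$ to $b$ with product $G$ and at least one inner point, whose inner points are distinct, do not belong to $W$, and are in general position together with $W$.*

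*Proof.* Choose a rational unit vector $c$ outside the span of $a,b$, and write $G=G'R(c,b)R(a,c)$. Then $G'$ fixes $b$. By the Cartan–Dieudonné theorem it is a product of reflexions in hyperplanes $e^\perp$, with $e$ rational and $e\perp b$.

For each such $e$, choose rational unit vectors $b',b''$ in the plane of $b,e$ so that $b,b',b''$ are pairwise independent. The product of the chain $b,b',b'',b$ acts only in this plane, fixes $b$, and has determinant $-1$. It is therefore the reflexion in $e^\perp$. Appending these chains to $a,c,b$, we obtain a chain $a_0,\dots,a_k$ with product $G$ in which $a_0,a_1,a_2$ are independent.

We now move $a_1,\dots,a_{k-1}$ in turn, using the classical pencil relation between reflexions (see **(19)**). Suppose that $a_{i-1},a_i,a_{i+1}$ are independent. The circle $\Gamma$ through them lies in a rational affine plane not containing $0$. For $x\in\Gamma$ different from $a_{i\pm1}$, the map

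$$R(x,a_{i+1})R(a_{i-1},x)$$

rotates this plane about the centre of $\Gamma$, takes $a_{i-1}$ to $a_{i+1}$, and fixes all vectors normal to the plane. Hence it does not depend on $x$.

A two-dimensional subspace meets $\Gamma$ in at most two points. We can therefore replace $a_i$ by a rational point of $\Gamma$ outside the span of any two other points taken from $W$ and the chain. The product is unchanged, and $W,a_1,\dots,a_i$ are in general position. If $i<k-1$, then $a_i,a_{i+1},a_{i+2}$ are now independent, so we can continue. This proves the lemma.

**6. Proof of Theorem 4.** By adding idle instructions we may assume that no move leads to itself, and that at least $d+1$ instructions are not halts.

(a) *The chains.* Choose rational unit vectors $c_q$ in general position, such that those belonging to instructions other than halts span $E_{d+1}$. Choose rational orthogonal matrices $\Phi_q$ with $\Phi_q(1,0)=c_q$. For a test put $\ell_q=\Phi_q(0,\ell)$. Since $d\ge2$, we can choose $\Phi_q$ so that $\ell_q$ is parallel to none of the points $c$.

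For each test in turn choose rational unit vectors $c_q^+,c_q^-$, mirror images of each other in $\ell_q^\perp$, with $\langle c_q^+,\ell_q\rangle<0$. We require that neither lie in the span of any two vectors taken from the points already chosen and the vectors $\ell_{q'}$ of all tests. General position is preserved. Indeed, if an earlier point $c$ lay in the plane of $c_q^+,c_q^-$, that plane would be spanned by $c$ and $\ell_q$, which we have excluded.

Now apply Lemma 1 repeatedly, adding the new points to $W$ each time. For a move, join $c_q$ to $c_{q'}$ by a chain with product

$$\Phi_{q'}\begin{pmatrix}1&0\\0&g\end{pmatrix}\Phi_q^{-1}.\tag{2.1}$$

For a test, begin with the two links $(c_q,c_q^\pm)$ and continue them to $c_{q^\pm}$, so that the complete chains have the products

$$\Phi_{q^\pm}\Phi_q^{-1}.\tag{2.2}$$

Call all the points obtained *vertices*. By general position, different links lie on different great circles, and the great circle of a link contains no third vertex.

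(b) *The subdivision.* In (b) and (c), distances are measured on the unit sphere. To a link $(a,b)$ we assign the shorter great arc $\gamma(\tau)$, $0\le\tau\le L$, from $a$ to $-b$, parametrized by length. Given a partition $0=\tau_0<\dots<\tau_J=L$ with $J$ odd, put

$$s_j=(-1)^j\gamma(\tau_j),\qquad u_j=(-1)^j\gamma\Big(\frac{\tau_j+\tau_{j+1}}2\Big)=\frac{s_j-s_{j+1}}{|s_j-s_{j+1}|}.\tag{2.3}$$

We call the $s_j$ *stations*, and $u_j$ the *own normal* of $s_j$. Every vertex counts as a station. The vertex $c_q$ of a test has two own normals, that of a halt has none, and every other station has one.

We have $s_0=a$ and $s_J=b$, and the reflexion in $u_j^\perp$ takes $s_j$ to $s_{j+1}$. The product of these $J$ reflexions acts only in the plane of $a,b$, has determinant $-1$, and takes $a$ to $b$. Hence it equals $R(a,b)$, and subdivision preserves (2.1) and (2.2).

The arcs $\pm\gamma$ of different links have finitely many common points. Call these points, the vertices, and their antipodes *special*. From each antipodal pair select one point $z$, taking the vertex if there is one. Put $\theta=0$ if $z$ is a vertex and $\theta=\frac14$ otherwise. Fix $\rho>0$ so small that special points are more than $5\rho$ apart, and that no arc $\pm\gamma$ comes within $2\rho$ of a special point without passing through it.

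Let $\delta>0$ be small. Wherever $\gamma(\tau^*)=\sigma z$ with $\sigma=\pm1$, we prescribe the partition points within $2\rho$ of $\tau^*$ to be

$$\tau_{j^*+k}=\tau^*+(k+\theta)\delta,\qquad\text{where }(-1)^{j^*}=\sigma.\tag{2.4}$$

Each remaining interval has length at least $\rho$. We divide it into equal parts of length between $\delta$ and $2\delta$. For small $\delta$ the number of parts can be given either parity, so all the conditions on $j^*$ can be met. At $\tau^*=L$ the condition says that $J$ is odd.

(c) *For small $\delta$, the normals nearest to a station other than a halt are exactly its own.*

First let $s$ be farther than $\rho$ from all special points. Its own normal is within $\delta$ of it. The other normals on the same one of the arcs $\pm\gamma$ have indices of the same parity, and are at least $3\delta/2$ away. By compactness, its distance from every other arc has a positive lower bound independent of $\delta$.

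Next let $s$ be within $\rho$ of $\pm z$, with index $k$ in (2.4). Then $s$ is at distance $|k+\theta|\delta$ from $(-1)^kz$, and at distance $\delta/2$ from its own normal. Any normal $u$ within $\delta$ of $s$ also comes from (2.4), perhaps on another link. Its index $k'$ has the parity of $k$, since $u$ is also near $(-1)^kz$, and its distance from that point is $|k'+\theta+\frac12|\delta$. The triangle inequality gives

$$\operatorname{dist}(s,u)\ge\delta\,\min\big(|k-k'-\tfrac12|,\ |k+k'+2\theta+\tfrac12|\big)\ge\delta/2,$$

because $k\pm k'$ are even and $2\theta+\frac12$ is $\frac12$ or $1$.

Suppose that $\operatorname{dist}(s,u)=\delta/2$. Then either $s=z$, or $s$ and $u$ lie on one ray from $(-1)^kz$. In the first case $\theta=k=k'=0$, so $u$ is the first normal of a link leaving $z$. In the second case $s$ and $u$ belong to the same link, and $k'=k$. In both cases $u$ is an own normal of $s$, as claimed.

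Let $h$ be the vertex of a halt. By (2.4), no normal equals $h$, and the other stations within $\rho$ of $h$ are at least $2\delta$ from it. For every station $s$ with an own normal $u$ we therefore have $\operatorname{dist}(s,h)>2\operatorname{dist}(s,u)$. Consequently

$$\tfrac12(1+\langle s,h\rangle)=\cos^2\tfrac12\operatorname{dist}(s,h)<\langle s,u\rangle.\tag{2.5}$$

(d) *The system.* Fix $\delta$. Move the stations other than vertices slightly along their great circles to rational points, and define the normals again by (2.3). All the strict inequalities of (c) persist.

At a test, the two stations following $c_q$ are mirror images in $\ell_q^\perp$, and we keep them so. The own normals $u^\pm$ of $c_q$ are then mirror images also. Since $u^+$ is a positive combination of $c_q$ and $-c_q^+$, the difference $u^+-u^-$ is a positive multiple of $\ell_q$. Thus

$$\langle\Phi_q(1,v),\,u^+-u^-\rangle=\mu_q\langle\ell,v\rangle,\qquad\mu_q>0.\tag{2.6}$$

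Our system consists of the inequalities $\langle\xi,u\rangle\le0$, for all normals $u$. By (2.3) they can be written with integer coefficients. If $q$ is not a halt, there are normals within $2\delta$ of both $c_q$ and $-c_q$. A solution therefore satisfies $|\langle\xi,c_q\rangle|\le2\delta|\xi|$ for all these $q$, which forces $\xi=0$ if $\delta$ was chosen small enough.

The signed distance from $\xi$ to the half-space with normal $u$ is $\langle\xi,u\rangle$. By (c), there is an $\varepsilon>0$ such that, within $\varepsilon$ of a station other than a halt, the process uses an own normal of that station. The reflexion is an isometry, so the image lies within $\varepsilon$ of the next station. The process from $\Phi_q(1,v)$ therefore follows a subdivided chain to its end. At a test it chooses the chain according to (2.6). Formulas (2.1) and (2.2) complete the proof.

**7. Exits.** We next make the process react to a halt. Adjoin one or two coordinates $\eta$, keep the inequalities on $\xi$, and add for the vertex $h$ of each halt an *exit*

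$$\langle\xi,h\rangle+\langle\eta,y\rangle\le0.\tag{2.7}$$

For any $h\ne0$ and $y$, reflexion in its boundary gives

$$(h,\eta)\mapsto(0,\eta-y)\qquad\text{if }2\langle\eta,y\rangle=|y|^2-|h|^2.\tag{2.8}$$

CASE 1. If there is one halt, take $\eta\in E_1$, $y=\sqrt3$ and $\eta_0=1/\sqrt3$. Then $A$ is the half-line $\xi=0$, $\eta\le0$, and the exit is the only hyperplane not containing $A$. This remains true after small changes of $h$ and $y$.

CASE 2. If there are two halts, with vertices $h_\pm$, take $\eta\in E_2$, $y_\pm=\frac12(\sqrt{11},\mp1)$ and $\eta_0=(2/\sqrt{11},0)$. The points $a_\pm=(0,\eta_0-y_\pm)$ satisfy both exit inequalities strictly, and their last coordinates are $\pm\frac12$.

LEMMA 2. *In both cases there is an $\varepsilon\in(0,\frac1{10})$ for which the following holds, even if $h$ and $y$ in (2.7) are changed by at most $\varepsilon$. If $|v|\le\varepsilon$ and $|\eta-\eta_0|\le\varepsilon$, the process from $(\Phi_q(1,v),\eta)$ executes the program as in Theorem 4, leaving $\eta$ fixed. If the program halts, the next reflexion is in the corresponding exit. At each of these steps the distance to the half-space used exceeds $0$ and all other signed distances by at least $\varepsilon$, except that the two competing distances at a test differ by (2.6).*

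*Proof.* We have $|y|^2=3$ and $\langle\eta_0,y\rangle=1$. The signed distance from $(s,\eta_0)$ to the exit (2.7) is therefore $\frac12(1+\langle s,h\rangle)$. For $s=h$ this equals $1$, while all other distances are less than $1$. For a station with an own normal $u$ it is less than $\langle s,u\rangle$, by (2.5). These finitely many strict inequalities, and those of § 6(c), persist under small changes. The argument of § 6(d) now applies.

## III. Proofs of Theorems 1, 2 and 3

**8. Counter machines.** An instruction of a counter machine increases a counter by one, decreases a positive counter by one, branches according to whether a counter is zero, or halts. By Minsky **(12**, Chapter 14**)**, there is a machine $M$ with two counters which, started from $(2^k,0)$, simulates step by step the $k$th Turing machine on blank tape. We say that $M$ *halts on* $N$ if it halts from $(N,0)$, and then denote its number of steps by $T(N)$. Whether $M$ halts on $N$ is undecidable.

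By Radó **(16)**, the longest halting computation of a Turing machine with $j$ states exceeds every computable function of $j$ for all large $j$. The indices of these machines are computably bounded in terms of $j$. Hence

$$T^*(N)=\max\{T(N'):N'\le N,\ M\text{ halts on }N'\}\tag{3.1}$$

exceeds every computable function of $N$ for all large $N$.

Put $\omega=(3+4i)/5$ and $\varphi(j)=|\operatorname{Im}\omega^j|$. Multiplication by $\omega$ is a rational rotation of the plane. For $j\ge1$ we have $(3+4i)^j\equiv3+4i\pmod5$, so $\varphi(j)$ has denominator exactly $5^j$. In particular $\omega$ is not a root of unity, and its powers are dense in the unit circle.

**9. Proof of Theorem 1.** We use a program in $E_6$, with $v=(\omega^X,\omega^Y,\omega^Z)$. The non-negative exponents $X,Y,Z$ serve as registers, which moves can increase, decrease or exchange. We must test them for zero without causing a tie. We must also finish with a vector known in advance, so that the exit leads exactly into $A$.

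For registers $U,V$, write $U\prec V$ if $3\varphi(U)<\varphi(V)$. This holds exactly when the two linear forms $\operatorname{Im}\omega^V\pm3\operatorname{Im}\omega^U$ have the same sign. Comparing denominators, we see that neither form vanishes unless $U=V=0$. We shall never compare two zeros.

Let $j_0=1$, and let $j_{t+1}$ be the least $j\ge1$ with $3\varphi(j)<\varphi(j_t)$. Then $\varphi(j)>\varphi(j_t)$ for $0<j<j_t$, so the sequence increases. Furthermore

$$\varphi(j_{t+2}-j_{t+1})\le\varphi(j_{t+2})+\varphi(j_{t+1})<\varphi(j_t),$$

whence

$$j_{t+2}>j_{t+1}+j_t>2j_t.\tag{3.2}$$

If $V=j_t$ and $0\le U<j_{t+1}$, then $U\prec V$ is equivalent to $U=0$. We also have two subroutines, in which the comparison is made after each change of $U$.

- $\operatorname{Next}(U,V)$ increases $U$ until $U\prec V$. From $U=0$, $V=j_t$ it gives $U=j_{t+1}$.
- $\operatorname{Clear}(U,V)$ decreases $U$ until $U\prec V$. From $0<U\le j_{t+1}$, $V=j_t$ it gives $U=0$.

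We represent the counters $N_1,N_2$ of $M$ by

$$X=2^{N_1}3^{N_2},\qquad Y=0,\qquad Z=j_t>X,$$

beginning with $X=2^N$ and $Z=j_{2N+2}$. Performing $\operatorname{Next}(Y,Z)$, then $\operatorname{Clear}(Z,Y)$, and then exchanging $Y,Z$ raises $t$ by one. We do this four times before each step of $M$, after which $Z>4X$ by (3.2).

The step itself multiplies or divides $X$ by $2$ or $3$, or tests its divisibility by one of them. This is done in the usual way, by counting $X$ down into $Y$ and back. No value exceeding three times the original $X$ occurs, so comparison with $Z$ supplies correct zero tests.

If $M$ halts, we perform $\operatorname{Clear}(X,Z)$, obtaining $(X,Y,Z)=(0,0,j_t)$. We then lower $t$ as follows.

1. Increase $X$ to $1=j_0$. If $Z\prec X$ is false, then $t=0$; halt.
2. Perform $\operatorname{Next}(Y,X)$. As long as $Z\prec Y$, perform $\operatorname{Clear}(X,Y)$, exchange $X,Y$, and perform $\operatorname{Next}(Y,X)$. This ends with $X=j_{t-1}$ and $Y=Z=j_t$.
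3. Perform $\operatorname{Clear}(Y,X)$ and $\operatorname{Clear}(Z,X)$, and exchange $X,Z$. The registers are now $(0,0,j_{t-1})$. Return to 1.

Thus the program halts if and only if $M$ halts on $N$, and then always with $v^*=(\omega,1,\omega)$. No tested form ever vanishes.

Apply Lemma 2, Case 1. In the exit replace $h$ by $\Phi_q(1,\kappa v^*)$, where $q$ is the halt and $\kappa>0$ is rational, and replace $y$ by a rational number. Put $\eta=(y^2-|h|^2)/(2y)$. The conditions of the lemma hold if $\kappa$ is small and $y$ is near $\sqrt3$.

Start the process at $(\Phi_{q_0}(1,\kappa v),\eta)$, where $q_0$ is the first instruction and $v$ the initial vector for $N$. It meets no tie. If $M$ does not halt on $N$, the process is infinite. If $M$ halts, the process reaches $(h,\eta)$ and then, by (2.8), the point $(0,\eta-y)\in A$. The starting point is rational and computable from $N$. Clearing its denominators gives $p(N)$ and proves Theorem 1.

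**10. Proof of Theorem 2.** The program must now work on an open set of vectors $v=(x_1,\dots,x_5)$. We represent the counters by $x_1\approx4^{-N_1}$ and $x_2\approx4^{-N_2}$, and use $x_3$ as a tolerance.

Let $\alpha,\beta$ be rational linear forms in $x_1,x_2,x_3$, and let $j\le3$. To *set $x_j$ into* $[\alpha,\beta]$, multiply $x_5+ix_4$ by $\omega$ repeatedly until the tests of $x_5$, $x_4-\alpha$ and $\beta-x_4$ all have the positive outcome. Then exchange $x_4$ and $x_j$.

Suppose that $0<\alpha<\beta<|x_5+ix_4|$. The subroutine ends, because the powers of $\omega$ are dense. However ties are settled, it leaves $x_5\ge0$ and puts $x_j$ in the prescribed closed interval. The other two of $x_1,x_2,x_3$ are unchanged.

Start with any $v$ in the box

$$\Omega_N:\quad|4^Nx_1-1|<\tfrac18,\quad|x_2-1|<\tfrac18,\quad0<4^Nx_3<\tfrac18,\quad|x_4|<1,\quad10<x_5<11.$$

Before each step of $M$, set $x_3$ into $[x_3/16,\,x_3/8]$. Then carry out the step as follows.

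- To increase $N_j$, set $x_j$ into $[x_j/4,\ x_j/4+x_3]$.
- To decrease $N_j$, set $x_j$ into $[4x_j,\ 4x_j+x_3]$.
- To decide whether $N_j=0$, test whether $20x_j-x_5>0$.

We verify by induction that this simulates $M$. At step $t\ge1$ the counters are at most $N+t$, and $0<x_3<4^{-N}8^{-t-1}$. The quantity $4^{N_j}x_j$ therefore grows at this step by an amount between $0$ and $2^{-t}/8$. Hence

$$\tfrac78<4^{N_j}x_j<\tfrac54\qquad(j=1,2).$$

Between subroutines, $x_1,\dots,x_4$ are thus less than $\frac54$ in absolute value. Since $100<|v|^2<128$, it follows that $9<x_5<12$, so the next subroutine ends. Also $20x_j>17$ if $N_j=0$, while $20x_j<7$ if $N_j>0$. The zero test is therefore correct.

Apply Lemma 2, Case 1, with $y$ rational. Fix a positive rational $\kappa\le\varepsilon/12$ and a rational $\eta_1$ within $\varepsilon/2$ of $\eta_0$. The box $\Omega_N$ contains the open ball of radius $4^{-N}/16$ about its centre $v_N$. Let $B_N\subset E_7$ be the ball of radius $c\,4^{-N}$ about

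$$\tfrac12\big(\Phi_{q_0}(1,\kappa v_N),\ \eta_1\big).$$

For a small rational $c>0$, independent of $N$, the ball $B_N$ lies in the unit ball. Moreover each of its points is a positive multiple of some $(\Phi_{q_0}(1,\kappa v),\eta)$ with $v\in\Omega_N$ and $|\eta-\eta_0|\le\varepsilon$.

If $M$ does not halt on $N$, the exit is never used, and $\nu_0=0$ throughout $B_N$. If $M$ halts on $N$, the exit is used after the whole computation, and $\nu_0>T(N)$ throughout $B_N$. This proves (i).

For (ii) we may assume $f$ increasing. Given a large $k$, let $N$ be the largest integer with $(c\,4^{-N})^7>1/k$. Then $k\le(4^{N+1}/c)^7$, so $f(k)$ is bounded by a computable function of $N$. For large $k$, (3.1) therefore supplies an $N'\le N$ on which $M$ halts with $T(N')>f(k)$. The ball $B_{N'}$ has probability $(c\,4^{-N'})^7>1/k$, which proves (ii).

**11. Proof of Theorem 3.** Fix a PSPACE-complete language. Encode a word of length $L$ as the integer $N$ whose binary digits are a $1$ followed by the word. There is a machine with three counters which, started from $(N,0,0)$, decides the language with its counters and its running time bounded by $K=2^{P(L)}$, where $P$ is a polynomial with positive integer coefficients. This is the usual simulation which keeps the two halves of a tape in two counters and uses the third for multiplication and division **(12**, Chapter 11**)**.

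We need the following consequence of Baker's theorem **(4**, Theorem 3.1**)**: if $\omega$ is algebraic, has modulus one and is not a root of unity, there is an integer $C>0$ with $|\omega^j-1|\ge j^{-C}$ for all $j\ge2$. Put $w=\frac14(2K)^{-C}$. Since $2\varphi(j)=|\omega^{2j}-1|$, we have $\varphi(j)\ge2w$ for $1\le j\le K$.

Use the program in $E_7$ with $v=(\omega^{N_1},\omega^{N_2},\omega^{N_3},w)$. It recognizes $N_j=0$ by the positivity of both forms $w\pm\operatorname{Im}\omega^{N_j}$. Every tested form has absolute value at least $w$. Let $h_+$ belong to the accepting halt and $h_-$ to the rejecting one.

Apply Lemma 2, Case 2, with rational approximations to $y_\pm$. This gives a fixed system $\langle a_i,x\rangle\le0$ in $E_{10}$ with integer coefficients. Put $p=(\Phi_{q_0}(1,\kappa v),\eta)$, where $v$ is the initial vector, and $\kappa>0$ and $\eta$ are fixed and rational. We take the approximations close enough, $\kappa$ small enough, and $\eta$ near enough to $\eta_0$. Then $a_\pm$ still solve the system and, by (2.8), the reflexion in the exit lands within $\frac18$ of the appropriate point $a_\pm$.

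This takes at most $C_1K$ steps. At each of them the greatest signed distance exceeds $0$ and all the others by at least $c_1w$. The positive constants $C_1,c_1$ do not depend on the word.

The system of Theorem 3 is

$$\langle a_i,x\rangle\le1\qquad(i=1,\dots,m).\tag{3.3}$$

It has $0$ as an interior solution. Let $D=C_2K/w$, where $C_2$ is a large fixed integer, and start at an integer point within distance $4$ of $Dp$. Such a point can be found in time polynomial in $L$, since $\omega^N$ can be approximated to polynomially many digits by repeated squaring with rounding.

Compare this process with the homogeneous process from $Dp$. Each hyperplane has been shifted by $1/|a_i|\le1$. If the two processes make the same first $\nu$ choices, their points then differ by at most $4+2\nu$, and corresponding signed distances by at most $5+2\nu$. The homogeneous process makes each choice with a margin of at least $c_1wD=c_1C_2K$. For large $C_2$, induction shows that the choices agree up to and including the exit.

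After enlarging $C_2$ if necessary, the process for (3.3) is then within $D/4$ of the solution $Da_\pm$. It never moves farther from that point, and it terminates by **(15**, Theorem 1**)**. The last coordinate of $Da_\pm$ is $\pm D/2$. Hence that of the terminal point is positive exactly when the word is accepted.

## IV. Systems of Small Codimension

**12. The result.** The programs of III need spheres of several dimensions. When the sphere is a circle or a pair of points, neither Theorem 1 nor Theorem 2 has an analogue.

THEOREM 5. *Let (1.1) have rational coefficients, and let $n-r\le2$.*

(i) *There is an algorithm which, given the system and a rational $p_0$ whose process meets no tie, decides whether the process terminates and finds $\nu_0$.*

(ii) *If $p_0$ is uniformly distributed in the unit ball, there is a computable $f$ with $\Pr\{\nu_0>f(k)\}<1/k$ for all $k\ge1$.*

*Proof.* Call $H_i$ *axial* if its boundary contains $A$. These half-spaces, and the flat $L_r$, can be found by linear programming.

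A *trap of order $k$* is a union $K$ of at most $k$ closed arcs or points of a sphere with axis $L_r$, with the following property: at each $x\in K$ where there is no tie, the farthest half-space is axial and $F(x)\in K$. If a process without ties has $p_\nu$ in a trap, then it is infinite and $\nu_0\le\nu$.

Conversely, *the tail $\{p_\nu:\nu\ge\nu_0\}$ of an infinite process without ties lies in a trap.* For $n-r=0$ there is no such process. For $n-r=1$ the tail consists of two points and is itself a trap.

Let $n-r=2$, and let $S$ be the circle containing the tail. For each axial $H_i$, let $U_i$ be the open subset of $S$ on which $H_i$ alone is farthest. The boundary points of the $U_i$ form a finite set $B$, and there is a tie at each of them. Let $K_0$ be the closure of the tail. A point $x\in K_0\setminus B$ is a limit of points of the tail lying in one $U_i$. Hence $x\in U_i$ and $F(x)\in K_0$.

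Call the components of $S\setminus K_0$ *gaps*. Only finitely many have a point of $B$ in their closure. Choose $\beta>0$ less than the lengths of all these, and let $K$ consist of $K_0$ and all gaps shorter than $\beta$. Only finitely many gaps are left out, so $K$ is a finite union of closed arcs and points.

The closure of a gap shorter than $\beta$ misses $B$ and has its ends in $K_0$. It therefore lies in one $U_i$. Its image under $F$ is an arc shorter than $\beta$ with both ends in $K_0$, and such an arc lies in $K$. Thus $K$ is a trap.

Let $G_k$ be the set of starting points whose process meets no tie in its first $k$ steps, and either terminates within these steps or has $p_k$ in a trap of order $k$. This is a first-order condition over the real field. By Tarski's quantifier elimination **(17)**, $G_k$ is semialgebraic and its description can be computed. A starting point without ties lies in $G_k$ for all large $k$, and has $\nu_0\le k$ whenever it does. To obtain (i), find a $k$ with $p_0\in G_k$ and carry out at most $k$ steps.

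For (ii), note that ties occur only on finitely many hyperplanes, and that there are only countably many products of the given reflexions. Almost every starting point therefore meets no tie, and $\Pr(G_j)\to1$. Each $\Pr(G_j)$ can be approximated from below by dyadic cubes contained in $G_j$ and in the unit ball, since containment is decidable and a semialgebraic set has a boundary of measure zero. Searching over $j$ and over the size of the cubes, we find a $j$ with $\Pr(G_j)>1-1/k$. We take $f(k)=j$, and the proof is complete.
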